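\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\uu{{\bf u}}
\def\w{{\bf w}}
\def\e{{\bf e}}
\def\0{{\bf 0}}
\def\A{{\cal A}}
\def\B{{\cal B}}
\def\C{{\cal C}}
\def\E{{\cal E}}
\def\I{{\cal I}}

\begin{document}

\title{Definite tensor pencils with only real generalized eigenvalues\\ and their applications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how many of the $n(m-1)^{n-1}$ generalized eigenvalues of a pair $(\A,\B)$ of real symmetric tensors can be real, where the order $m\ge4$ is even, the dimension is $n\ge2$, and $\B$ is positive definite. We prove that all of them can be real and distinct, with $\B$ arbitrarily close to the identity tensor. The counts that occur on open sets of pairs are exactly $n,n+2,\dots,n(m-1)^{n-1}$. We then fix $\B$. Every positive definite $\B$ admits an $\A$ with at least $((m-1)^n-1)/(m-2)$ real eigenvalues, which extends Kozhasov's theorem on Z-eigenvalues. When $\B$ is the identity tensor itself, the spectrum is never real and simple, but there can be $(m+n-2)(m-1)^{n-2}$ distinct H-eigenvalues, which is within a factor $m-1$ of the maximum. As applications, we obtain the worst-case number of nondegenerate KKT points of the fractional program behind Dinkelbach-type methods. We also show that, in every degree at least three and every projective dimension at least three, all singular hypersurfaces through a suitable generic real point configuration are real.

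\medskip
\noindent{\bf Keywords} Generalized tensor eigenvalues - H-eigenvalues - Definite pencil - Fractional programming - Real enumerative geometry.

\noindent{\bf Mathematics Subject Classification} 15A18 - 15A69 - 90C32 - 14N10
\end{abstract}

\section{Introduction}\label{Sec1}

Eigenvalues of tensors were introduced by Qi \cite{Qi2005} and Lim \cite{Lim2005}, and their variants were placed in one framework by Chang, Pearson and Zhang \cite{CPZ2009}. Given real symmetric tensors $\A$ and $\B$ of order $m$ and dimension $n$, a generalized eigenpair of the pencil $(\A,\B)$ is a solution of
\begin{equation}\label{GEP}
\A\x^{m-1}=\lambda\B\x^{m-1},\qquad \x\neq\0 .
\end{equation}
The pencil is called \emph{definite} if $m$ is even and $\B$ is positive definite. The identity tensor $\I$, with $\I\x^m=\sum_i x_i^m$, gives the H-eigenvalues. The tensor $\E$, with $\E\x^m=\|\x\|^m$, gives the Z-eigenvalues.

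The real eigenvalues of a definite pencil are the critical values of the fractional program
\begin{equation}\label{e1}
\min_{\x\in S}\ \frac{\A\x^m}{\B\x^m},\qquad S=\{\x\in\R^n:\|\x\|=1\}.
\end{equation}
Kolda and Mayo \cite{Kolda2014} treated \eqref{e1} with an adaptive power method. Recently, Chen, Zhu and Cartis \cite{CZC2025} proposed a Dinkelbach-type method, which replaces \eqref{e1} by a sequence of Z-eigenvalue problems
\begin{equation}\label{e2}
\min_{\x\in S}\ (\A-\theta\B)\x^m,
\end{equation}
and they compared the KKT points of the two problems. Their inner solver is local, and in their experiments different starting points lead to different real eigenvalues. Other methods list all real eigenvalues, either one after another by semidefinite programming \cite{Cui2014}, or by tracking all complex solutions and discarding the nonreal ones \cite{CHZ2016}. Each of these approaches raises the question of how many real eigenvalues a definite pencil can have.

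For $m=2$, all $n$ eigenvalues are real. For $m\ge3$, put
\[
D=n(m-1)^{n-1},\qquad Z=\frac{(m-1)^n-1}{m-2}=\sum_{k=1}^{n}(m-1)^{k-1}.
\]
A generic pencil has $D$ complex eigenvalues \cite{DW2015,Qi2005}, and a definite pencil has at least $n$ real eigenpairs \cite{CPZ2009}. The tensor $\E$ is exceptional: Cartwright and Sturmfels \cite{CS2013} showed that a generic symmetric tensor has only $Z$ complex eigenvector lines in the Z-eigenvalue problem. Abo, Seigal and Sturmfels \cite{ASS2017} conjectured that these can all be real, and Kozhasov \cite{Kozhasov2018} proved this using spherical harmonics. Since $D/Z>n(m-2)/(m-1)$, these results leave a gap of order $n$ for definite pencils, and the same gap for H-eigenvalues.

Without definiteness, the question belongs to real enumerative geometry, because the eigenvalues correspond to the singular members of the pencil of hypersurfaces $(\A-\lambda\B)\x^m=0$. Using tropical methods, Markwig, Markwig and Shustin \cite{MMS2018} found real pencils of surfaces in which at least $\frac32m^3+O(m^2)$ of the $4(m-1)^3$ singular members are real. Sinichkin \cite{Sinichkin2022} obtained, in each fixed dimension, a real count of the same order in $m$ as $D$. We are not aware of an earlier construction that attains $D$ for general $m$ and $n$.

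This paper makes three contributions. Let $m\ge4$ be even and $n\ge2$.

\begin{enumerate}
\item First, we construct definite pencils whose $D$ eigenvalues are all real and distinct, with $\B$ arbitrarily close to $\I$ (Theorem \ref{thm1}). We deduce that the numbers of real eigenvalues occurring on open sets of definite pencils are exactly $n,n+2,\dots,D$ (Theorem \ref{thm2}). The construction also works for odd orders and indefinite pencils. For $n\ge4$, it shows that the enumerative problem above can have only real solutions (Theorem \ref{thm5}).

\item Second, let $\rho(\B)$ be the largest number of nondegenerate real eigenpairs of $(\A,\B)$ as $\A$ varies. We prove that
\[
Z\le\rho(\B)\le D
\]
for every positive definite $\B$, and that both bounds are attained (Theorem \ref{thm3}). The case $\B=\E$ of the lower bound is Kozhasov's theorem for even orders.

\item Third, for H-eigenvalues we prove that
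\[
(m+n-2)(m-1)^{n-2}\ \le\ \rho(\I)\ \le\ D-2\left[\binom{n+m/2-1}{m/2}-n\right]
\]
(Theorem \ref{thm4}). Thus $\rho(\I)$ has order $n(m-1)^n$ for fixed $m$, but $\B$ cannot be taken equal to $\I$ in the first result. The two bounds agree for $n=2$. We do not determine $\rho(\I)$ exactly for $n\ge3$.
\end{enumerate}

Sums of univariate polynomials are a classical source of functions with many real critical points near one singular point; see \cite{AGV1988}. A diagonal pencil has $n$ such singular points, and the task is to unfold all of them simultaneously inside a single pencil. For even $m\ge4$, this can be done with only real critical points if both tensors are perturbed, but not if only $\A$ is perturbed.

Section \ref{Sec2} fixes notation and collects two lemmas. Section \ref{Sec3} proves the three results above. Section \ref{Sec4} gives the applications to fractional programming and to singular hypersurfaces, and Section \ref{Sec5} lists some open questions.

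\section{Preliminaries}\label{Sec2}

Throughout, $m\ge3$, $n\ge2$ and $[n]=\{1,\dots,n\}$. We write $S^{m,n}$ for the space of real symmetric tensors of order $m$ and dimension $n$, and $\e_1,\dots,\e_n$ for the standard basis. The class of $\x\ne\0$ in the complex projective space $\PP^{n-1}$ is $[\x]$, and $\R\PP^{n-1}$ is the set of real points. A symmetric tensor is identified with its homogeneous polynomial, or form. For a pencil $(\A,\B)$ with $\B\neq0$, we write
\[
f(\x)=\A\x^m,\qquad g(\x)=\B\x^m,\qquad \varphi=f/g .
\]
Then \eqref{GEP} reads $\nabla f(\x)=\lambda\nabla g(\x)$.

Eigenpairs are counted as points $(\lambda,[\x])\in\CC\times\PP^{n-1}$. An eigenpair is \emph{real} if $\lambda$ and $[\x]$ are real, and a \emph{real eigenvalue} is the eigenvalue of a real eigenpair. By Euler's identity, the eigenpairs with $g(\x)\ne0$ are exactly the pairs $(\varphi(\x),[\x])$ in which $[\x]$ is a critical point of $\varphi$. Such an eigenpair is \emph{nondegenerate} if the Hessian of $\varphi$ in a local chart of $\PP^{n-1}$ is nonsingular. We define
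\[
\rho(\B)=\max_{\A\in S^{m,n}}\#\{\text{nondegenerate real eigenpairs of }(\A,\B)\}.
\]
A definite pencil is called \emph{Morse} if all its real eigenpairs are nondegenerate.

The next two lemmas are standard. We include their short proofs.

\begin{lemma}\label{lem1}
The set
\[
V=\{([s:t],[\x])\in\PP^1\times\PP^{n-1}: s\nabla f(\x)=t\nabla g(\x)\}
\]
has at most $D$ irreducible components. Hence a pencil has at most $D$ nondegenerate eigenpairs, and if it has $D$ of them, then $V$ has no other points. A definite pencil has at most $D$ real eigenvalues.
\end{lemma}
\begin{proof}
The forms of bidegree $(1,m-1)$ embed $\PP^1\times\PP^{n-1}$ as a projective variety of degree $n(m-1)^{n-1}$, and $V$ is its intersection with a linear space. By the refined B\'ezout inequality \cite[Example 12.3.1]{Fulton1998}, the degrees of the irreducible components of this intersection sum to at most $D$. A nondegenerate eigenpair is an isolated point of $V$, so it is a component. Finally, the open part of $V$ where $g\ne0$ is the critical set of $\varphi$, and $\varphi$ is constant on each irreducible component of that set. For a definite pencil, this part contains all real eigenpairs.
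\end{proof}

\begin{lemma}\label{lem2}
The following statements hold.

{\rm(i)} A nondegenerate eigenpair $(\lambda,[\x])$ continues analytically under small complex perturbations of $(\A,\B)$. A real one stays real under real perturbations. Along $(\A+t\C,\B)$, we have $\lambda'(0)=\C\x^m/g(\x)$.

{\rm(ii)} Finitely many nondegenerate eigenpairs can be given pairwise distinct eigenvalues by an arbitrarily small real perturbation of $\A$.

{\rm(iii)} If $\B$ is positive definite, then $(\A,\B)$ is Morse for almost every $\A\in S^{m,n}$. All definite pencils near a Morse pencil are Morse and have the same number of real eigenpairs.
\end{lemma}
\begin{proof}
(i) Apply the implicit function theorem to the gradient of $\varphi$ in a chart. Since this gradient vanishes at $[\x]$, the motion of $[\x]$ does not contribute to $\lambda'(0)$.

(ii) Distinct points $[\x]$ give distinct linear functionals $\C\mapsto\C\x^m/g(\x)$ on $S^{m,n}$. Choose $\C$ at which the finitely many functionals take distinct values, and use (i) with a small $t\ne0$.

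(iii) At each $[\x]\in\R\PP^{n-1}$, the linear map from $\A$ to the differential of $\varphi$ is surjective. The first claim therefore follows from the parametric form of Sard's theorem. The second follows from (i) and the compactness of $\R\PP^{n-1}$.
\end{proof}

In particular, for positive definite $\B$, the number $\rho(\B)$ is the largest number of distinct real eigenvalues that occurs on a nonempty open set of tensors $\A$.

We fix a monic real polynomial $p(t)$ of degree $m$ whose derivative has $m-1$ distinct real roots, for instance $p(t)=(t-1)\cdots(t-m)$. Its homogenization is $T(s,t)=t^mp(s/t)$, so that $T(s,1)=p(s)$ and $T(s,0)=s^m$.

\section{Real Eigenvalues of Definite Tensor Pencils}\label{Sec3}

This section contains the main results. We first let both tensors vary. We then fix an arbitrary positive definite $\B$, and finally specialize to $\B=\I$.

\subsection{Pencils Whose Eigenvalues Are All Real}

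Consider the diagonal pencil $f=\sum_j\lambda_jx_j^m$, $g=\sum_jx_j^m$ with distinct $\lambda_j$. Its eigenvectors are $\e_1,\dots,\e_n$, each of multiplicity $(m-1)^{n-1}$. We deform each power $x_j^m$ in the same way in $f$ and in $g$. The deformation of $x_i^m$ would dominate near $\e_i$, but it cancels exactly in $f-\lambda_ig$.

\begin{proposition}\label{prop1}
Let $m\ge3$ and $n\ge2$. Let $\lambda_1,\dots,\lambda_n$ be distinct real numbers and $b_1,\dots,b_n$ be nonzero real numbers. Put $\ell(\x)=x_1+\dots+x_n$ and
\begin{equation}\label{e3}
f(\x)=\sum_{j=1}^n\lambda_jb_j\,T(x_j,\epsilon\ell(\x)),\qquad
g(\x)=\sum_{j=1}^nb_j\,T(x_j,\epsilon\ell(\x)).
\end{equation}
For all sufficiently small $\epsilon>0$, this pencil has exactly $D$ eigenpairs, and they are all real and nondegenerate.
\end{proposition}
\begin{proof}
Fix $i\in[n]$. On the chart $\ell(\x)=1$, use the coordinates $\y=(y_j)_{j\ne i}$ given by
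\[
x_j=\epsilon y_j\quad(j\ne i),\qquad x_i=1-\epsilon\sum_{j\ne i}y_j .
\]
For $j\neq i$, we have $T(x_j,\epsilon\ell(\x))=\epsilon^mp(y_j)$. It follows that
\[
f-\lambda_ig=\epsilon^m\sum_{j\ne i}b_j(\lambda_j-\lambda_i)p(y_j),\qquad
g=b_iT\Big(1-\epsilon\sum_{j\neq i}y_j,\ \epsilon\Big)+\epsilon^m\sum_{j\ne i}b_jp(y_j).
\]
Here $g$ is a polynomial in $(\epsilon,\y)$ that equals $b_i$ at $\epsilon=0$. Therefore $\psi_\epsilon(\y)=\epsilon^{-m}(\varphi-\lambda_i)$ extends analytically to a neighbourhood of $\{\epsilon=0\}$, with
\begin{equation}\label{e4}
\psi_0(\y)=\frac1{b_i}\sum_{j\ne i}b_j(\lambda_j-\lambda_i)\,p(y_j).
\end{equation}

The critical points of $\psi_0$ are the $(m-1)^{n-1}$ real points whose coordinates are roots of $p'$. At each of them the Hessian is diagonal and nonsingular. By the implicit function theorem, they continue to $(m-1)^{n-1}$ distinct nondegenerate real critical points of $\psi_\epsilon$, and hence of $\varphi$, for small $\epsilon>0$.

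These points tend to $[\e_i]$ as $\epsilon\to0$, so different indices $i$ give disjoint families. We have found $n(m-1)^{n-1}$ nondegenerate real eigenpairs. By Lemma \ref{lem1}, there are no others.
\end{proof}

\begin{theorem}\label{thm1}
Let $m\ge4$ be even and $n\ge2$. Every neighbourhood of $\I$ contains a positive definite $\B$ for which some $\A\in S^{m,n}$ gives exactly $n(m-1)^{n-1}$ eigenpairs, all real and nondegenerate, with pairwise distinct eigenvalues. All real pencils sufficiently close to $(\A,\B)$ have the same properties.
\end{theorem}
\begin{proof}
Take $b_1=\dots=b_n=1$ in Proposition \ref{prop1}. Then $\B\to\I$ as $\epsilon\to0$, so $\B$ is positive definite for small $\epsilon$. Lemma \ref{lem2}(ii) separates the eigenvalues. By Lemmas \ref{lem1} and \ref{lem2}(i), the stated properties persist under small real perturbations.
\end{proof}

\begin{example}
The smallest case can be checked by hand. Let
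\[
f=x_1^4-x_2^4,\qquad g=17(x_1^4+x_2^4)-16x_1^2x_2^2 .
\]
Then $g$ is positive definite, and
\[
\det(\nabla f,\nabla g)=-32\,x_1x_2(4x_1^2-x_2^2)(x_1^2-4x_2^2).
\]
All $D=6$ eigenvectors are real: they are $(1,0)$, $(0,1)$, $(2,\pm1)$ and $(1,\pm2)$. In contrast, a binary quartic has at most four nondegenerate real Z-eigenpairs, and at most four nondegenerate real H-eigenpairs by Theorem \ref{thm4} below.
\end{example}

Once the maximum is known, a standard wall-crossing argument gives all the other counts.

\begin{theorem}\label{thm2}
Let $m\ge4$ be even and $n\ge2$. There is a nonempty open set of definite pencils with exactly $r$ real eigenvalues if and only if
\[
n\le r\le n(m-1)^{n-1}\qquad\text{and}\qquad r\equiv n\pmod 2 .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{lem2}, such an open set exists if and only if some Morse pencil has exactly $r$ real eigenpairs. The mod $2$ Betti numbers of $\R\PP^{n-1}$ sum to $n$. Necessity thus follows from the Morse inequalities and Lemma \ref{lem1}.

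The value $D$ is attained by Theorem \ref{thm1}. The value $n$ is attained by $f=\|\x\|^{m-2}\sum_jjx_j^2$ and $g=\|\x\|^m$. If $(m,n)=(4,2)$, the only other value is $4$, which is attained by $f=x_1^4+x_2^4$ and $g=\|\x\|^4$. We exclude this case from now on.

Call a critical point a \emph{fold} if its Hessian has corank one and the third derivative along the kernel is nonzero. Let $\Sigma$ be the semialgebraic set of definite pencils for which $\varphi$ has, on $\R\PP^{n-1}$, either a degenerate critical point that is not a fold, or two distinct degenerate critical points. We claim that $\Sigma$ has codimension at least two. It suffices to prove this in the space of $\A$, for each fixed $\B$.

At a given point, the $3$-jet of $\varphi$ is a surjective linear function of $\A$. A degenerate critical point that is not a fold is therefore a condition of codimension at least $(n-1)+2$. Letting the point vary leaves codimension at least two.

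Next, take two distinct points, and choose linear coordinates in which they are $[\e_1]$ and $[\e_2]$. The $2$-jet of $\varphi$ at $[\e_i]$ corresponds, by a linear isomorphism, to the coefficients in $f$ of the monomials divisible by $x_i^{m-2}$. A degenerate critical point at $[\e_i]$ is a condition of codimension $n$ on these coefficients. If $m\ge6$, the two sets of coefficients are disjoint, so the total codimension is $2n$.

If $m=4$, then $n\ge3$, and the two sets share only the coefficient of $x_1^2x_2^2$. Fix this coefficient and those of $x_1^4$ and $x_2^4$. Criticality at $[\e_1]$ determines the $n-1$ coefficients of $x_1^3x_j$, $j\neq1$. One diagonal entry of the Hessian is then fixed, and its other entries are free. The Hessian has size $n-1\ge2$, so its determinant is a nonzero polynomial in the free entries. The same holds at $[\e_2]$, with different free coefficients, and the total codimension is again $2n$. In both cases the two points depend on $2(n-1)$ parameters, which proves the claim.

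The definite pencils form a convex open set. Hence the complement $\Omega$ of the closure of $\Sigma$ in this set is connected and dense. When a function with a fold is perturbed slightly to a Morse function, the fold leaves zero or two critical points. Thus each point of $\Omega$ has a neighbourhood in which the counts of any two Morse pencils differ by at most two.

Suppose that some $r\equiv n\pmod2$ with $n<r<D$ is not attained. Then, near each point of $\Omega$, the counts of the Morse pencils are either all less than $r$ or all greater than $r$. Since Morse pencils are dense, this splits $\Omega$ into two disjoint open sets. Both are nonempty, because the counts $n$ and $D$ occur on open sets. This contradicts the connectedness of $\Omega$.
\end{proof}

\subsection{An Arbitrary Positive Definite Tensor $\B$}

We now show that no positive definite tensor has a smaller value of $\rho$ than $\E$. As in \cite{Kozhasov2018}, the construction produces one family of eigenvectors for each term of $Z=\sum_k(m-1)^{k-1}$. Since a general $\B$ has no rotational symmetry, we use a separation of scales and the Brouwer degree in place of spherical harmonics.

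\begin{theorem}\label{thm3}
Let $m\ge4$ be even and $n\ge2$. Every positive definite $\B\in S^{m,n}$ satisfies
\[
\frac{(m-1)^n-1}{m-2}\le\rho(\B)\le n(m-1)^{n-1}.
\]
The lower bound is attained at $\B=\E$. The upper bound is attained on a nonempty open set of positive definite tensors.
\end{theorem}
\begin{proof}
The statements about the upper bound follow from Lemma \ref{lem1} and Theorem \ref{thm1}. For generic $\A$, the equation $\A\x^{m-1}=\mu\x$ has exactly $Z$ complex eigenvector lines \cite{CS2013}. Nondegenerate eigenpairs persist under perturbation, so $\rho(\E)\le Z$. It remains to prove that $\rho(\B)\ge Z$.

Define the form
\[
F(u_1,\dots,u_n)=\sum_{j=1}^nT\big(u_j,\ \epsilon(u_{j+1}+\dots+u_n)\big).
\]
For $k\in[n]$ and $\uu\in\R^{k-1}$, put $F_k(\uu)=F(\uu,1,0,\dots,0)$. Then
\[
F_k(\epsilon\y)=1+\epsilon^m\sum_{j<k}T\Big(y_j,\ 1+\epsilon\sum_{j<l<k}y_l\Big).
\]
At $\epsilon=0$, the sum on the right equals $\sum_{j<k}p(y_j)$. We can therefore fix $\epsilon>0$ such that every $F_k$ has $(m-1)^{k-1}$ nondegenerate real critical points with positive values. Around them choose disjoint closed balls $U\subset\R^{k-1}$, each containing just one critical point, on which $F_k>0$. Zero-dimensional factors, which occur for $k=1$ here and for $k=n$ below, are single points.

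For $\w=(w_{k+1},\dots,w_n)$, put $g_k(\w)=g(0,\dots,0,1,\w)>0$. If $k<n$, the highest homogeneous part of $\w^\top\nabla g_k(\w)$ is the positive definite form $m\,g(0,\dots,0,0,\w)$. Hence there is $R>0$ such that, for all $k<n$,
\begin{equation}\label{e5}
\w^\top\nabla g_k(\w)>0\qquad\text{when }\|\w\|=R.
\end{equation}
Let $W\subset\R^{n-k}$ be the closed ball of radius $R$ centred at the origin.

For $\delta>0$, let $f(\x)=F(\delta x_1,\delta^2x_2,\dots,\delta^nx_n)$. On the chart $x_k=1$, use the coordinates
\[
x_j=\delta^{k-j}u_j\quad(j<k),\qquad x_j=w_j\quad(j>k).
\]
In these coordinates,
\[
\Psi_\delta(\uu,\w):=\delta^{-km}\varphi
=\frac{F(\uu,1,\delta w_{k+1},\dots,\delta^{n-k}w_n)}{g(\delta^{k-1}u_1,\dots,\delta u_{k-1},1,\w)} .
\]
As $\delta\to0$, this function converges in $C^1(U\times W)$ to $\Psi_0=F_k(\uu)/g_k(\w)$, whose gradient is
\[
\nabla\Psi_0=\left(\frac{\nabla F_k(\uu)}{g_k(\w)},\ -\frac{F_k(\uu)\nabla g_k(\w)}{g_k(\w)^2}\right).
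\]

Consider the linear homotopy from $\nabla\Psi_0$ to the field $(\nabla F_k(\uu),-\w)$. On $\partial U\times W$, its first component is a positive multiple of $\nabla F_k(\uu)\neq\0$. On $U\times\partial W$, its second component has negative inner product with $\w$, by \eqref{e5}. The homotopy thus has no zero on the boundary, and $\nabla\Psi_0$ has Brouwer degree $\pm1$ on $U\times W$. The same is true of $\nabla\Psi_\delta$ for small $\delta>0$.

The sets $U\times W$ define $\sum_k(m-1)^{k-1}=Z$ regions of $\R\PP^{n-1}$. Regions with the same $k$ are disjoint. Let $k<l$ and $\delta<1$. In a region of index $k$, we have $x_k\ne0$ and $|x_l|\le R|x_k|$. In a region of index $l$, we have $|x_k|\le c\delta|x_l|$, with $c$ independent of $\delta$. So all the regions are disjoint once $cR\delta<1$.

Fix a sufficiently small $\delta$. By Lemma \ref{lem2}(iii), we can perturb $\A$ so that the pencil becomes Morse and the $Z$ degrees are unchanged. Each region then contains a nondegenerate real eigenvector, and $\rho(\B)\ge Z$ follows.
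\end{proof}

\subsection{The Number of H-Eigenvalues}

In this subsection, $\B=\I$ and $g(\x)=\sum_ix_i^m$. The cancellation used in Proposition \ref{prop1} is no longer available, because $g$ cannot be deformed. We instead use the last variable to unfold the others. Near each $\e_i$ with $i<n$, this costs real solutions in only one direction.

\begin{proposition}\label{prop2}
Let $m\ge3$ and $n\ge2$. Put $\kappa=1$ if $m$ is even and $\kappa=2$ if $m$ is odd. There is $\A\in S^{m,n}$ with the following properties.

{\rm(i)} The pencil $(\A,\I)$ has $D$ nondegenerate eigenpairs, with pairwise distinct eigenvalues.

{\rm(ii)} Exactly $(m-1)^{n-1}+\kappa(n-1)(m-1)^{n-2}$ of these eigenpairs are real.

{\rm(iii)} No nonzero complex form of degree at most $m-2$ vanishes at all the eigenvectors.
\end{proposition}
\begin{proof}
Let $q(t)$ be a monic real polynomial of degree $m-1$ whose derivative has $m-2$ distinct real roots. Let $Q(s,t)=t^{m-1}q(s/t)$, so that $Q(1,0)=1$.

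For small real $a\ne0$, the polynomial $mat^{m-1}+q'(t)$ has $m-2$ simple real roots near those of $q'$. Its remaining root is therefore real. This root is distinct from the others, because the sum of all the roots is $-(m-1)/(ma)$, which is unbounded as $a\to0$. Hence we may choose small numbers $0=\lambda_n<\lambda_1<\dots<\lambda_{n-1}$ such that each polynomial
\[
q_{ij}(t)=(\lambda_j-\lambda_i)t^m+q(t),\qquad i\ne j,
\]
has a derivative with $m-1$ distinct real roots. For $\eta>0$, put $\epsilon=\eta^{m-1}$ and
\begin{equation}\label{e6}
f(\x)=\sum_{j=1}^{n-1}\big(\lambda_jx_j^m+\epsilon x_n\,Q(x_j,\epsilon x_n)\big).
\end{equation}

We first work near $\e_n$. With $x_n=1$ and $x_j=\epsilon y_j$ for $j<n$, we have
\[
\epsilon^{-m}\varphi=\frac{\sum_{j<n}q_{nj}(y_j)}{1+\epsilon^m\sum_{j<n}y_j^m}.
\]
For small $\eta$, this function has $(m-1)^{n-1}$ nondegenerate real critical points. As $\eta\to0$, they converge in the coordinates $\y$ to the grid $\prod_{j<n}\{t:q_{nj}'(t)=0\}$. The grid has $m-1$ values in each coordinate, so evaluation on it is injective on the polynomials of degree at most $m-2$. Injectivity is an open condition, which gives (iii).

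Now fix $i<n$, and let $J=[n-1]\setminus\{i\}$. Use the coordinates
\[
x_i=1,\qquad x_n=\eta w,\qquad x_j=\eta^mwy_j\quad(j\in J),
\]
which are valid for $w\neq0$. Since $\epsilon x_n=\eta^mw$, substitution in \eqref{e6} gives
\[
g=1+\eta^mw^m+\eta^{m^2}w^m\sum_{j\in J}y_j^m
\]
and
\[
\psi:=\eta^{-m}(\varphi-\lambda_i)
=\frac1g\Big(wQ(1,\eta^mw)-\lambda_iw^m+\eta^{m(m-1)}w^m\sum_{j\in J}q_{ij}(y_j)\Big).
\]
The function $\psi$ is analytic in $(\eta,w,\y)$ near $\{\eta=0\}$, and
\[
\frac{\partial\psi}{\partial y_j}=\frac{\eta^{m(m-1)}w^m}{g}\Big(q_{ij}'(y_j)-m\eta^my_j^{m-1}\psi\Big).
\]
For $\eta w\ne0$, the gradient of $\psi$ is thus an invertible diagonal matrix times the left-hand side of the system
\begin{equation}\label{e7}
\frac{\partial\psi}{\partial w}=0,\qquad q_{ij}'(y_j)-m\eta^my_j^{m-1}\psi=0\quad(j\in J).
\end{equation}
At $\eta=0$, this system becomes
\[
1-m\lambda_iw^{m-1}=0,\qquad q_{ij}'(y_j)=0\quad(j\in J).
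\]
The limiting system has $(m-1)^{n-1}$ complex solutions, all with $w\ne0$ and nonsingular Jacobian. Since $\lambda_i>0$, exactly $\kappa(m-1)^{n-2}$ of them are real.

By the implicit function theorem, these solutions continue to nonsingular solutions of \eqref{e7} for small $\eta>0$, with the same number of real ones. They are nondegenerate critical points of $\varphi$, and they tend to $[\e_i]$ as $\eta\to0$.

The $n$ families are disjoint for small $\eta$. Together they contain $D$ nondegenerate eigenpairs, so by Lemma \ref{lem1} they contain all the eigenpairs. This gives (ii). A final small perturbation, as in Lemma \ref{lem2}(ii), gives (i) and preserves (ii) and (iii).
\end{proof}

For the upper bound, we recall the trace formula of Qi.

\begin{lemma}[{\cite[Theorem 1]{Qi2005}}]\label{lem3}
For $\A\in S^{m,n}$, the complex eigenvalues of $(\A,\I)$ are the roots of a polynomial of degree $D$, the characteristic polynomial of $\A$. Counted with multiplicity, their sum is $(m-1)^{n-1}\sum_{i=1}^na_{i\cdots i}$.
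\end{lemma}

\begin{theorem}\label{thm4}
Let $m\ge4$ be even and $n\ge2$. Then
\[
(m+n-2)(m-1)^{n-2}\ \le\ \rho(\I)\ \le\ n(m-1)^{n-1}-2\left[\binom{n+m/2-1}{m/2}-n\right].
\]
Some tensor in $S^{m,n}$ has exactly $(m+n-2)(m-1)^{n-2}$ distinct H-eigenvalues. The characteristic polynomial of any tensor in $S^{m,n}$ has at most $\rho(\I)<D$ simple real roots.
\end{theorem}
\begin{proof}
The lower bound and the second statement follow from Proposition \ref{prop2}. For the upper bound, we use a quadratic form in the spirit of Hermite's method for counting real roots.

Let $G$ be the set of complex symmetric tensors with properties (i) and (iii) of Proposition \ref{prop2}. This set is constructible by Chevalley's theorem. It is nonempty by Proposition \ref{prop2}, and it is open in the Euclidean topology by Lemma \ref{lem2}(i). It therefore contains the complement of an algebraic hypersurface, and $G\cap S^{m,n}$ is dense in $S^{m,n}$.

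By Lemma \ref{lem2}(i), we can choose $\A\in G\cap S^{m,n}$ with $\rho(\I)$ real eigenpairs. The other eigenpairs form $c$ conjugate pairs, where
\[
\rho(\I)+2c=D .
\]
Normalize the eigenvectors $\x^{(1)},\dots,\x^{(D)}$ by $g(\x^{(\nu)})=1$. Since $g$ is positive definite, we may use real vectors for the real eigenpairs and conjugate vectors for the conjugate eigenpairs.

Let $h(\x)=\C\x^m$ be any real form of degree $m$. For small $t$, the continuations of the $D$ distinct eigenvalues are all the roots of the characteristic polynomial of $\A+t\C$. Differentiating the formula of Lemma \ref{lem3} at $t=0$ and using Lemma \ref{lem2}(i), we obtain
\begin{equation}\label{e8}
\sum_{\nu=1}^Dh(\x^{(\nu)})=(m-1)^{n-1}\sum_{i=1}^nh(\e_i).
\end{equation}

Let $L$ be the space of real forms of degree $m/2$ that vanish at $\e_1,\dots,\e_n$. Its dimension is $\binom{n+m/2-1}{m/2}-n>0$. Suppose that $c<\dim L$. Requiring a form in $L$ to be real at every eigenvector imposes one real linear condition for each conjugate pair. So some nonzero $v\in L$ is real at every eigenvector. Taking $h=v^2$ in \eqref{e8} gives
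\[
\sum_{\nu=1}^D v(\x^{(\nu)})^2=0 .
\]
Hence $v$ vanishes at every eigenvector. This contradicts property (iii), because $m/2\le m-2$. Therefore $c\ge\dim L$, which is the upper bound.

Finally, simple real roots of a characteristic polynomial persist under a small real perturbation into $G$. For a real tensor in $G$, each root has a unique eigenvector line. If the root is real, this line is invariant under conjugation, so it gives a nondegenerate real eigenpair. The last statement follows.
\end{proof}

\begin{remark}
(1) For even $m\ge4$, Theorem \ref{thm4} gives $\rho(\I)=m$ when $n=2$, and $\rho(\I)>Z$ when $n\ge3$. Moreover,
\[
\frac{D}{m-1}<\rho(\I)<D .
\]
For fixed $m$, the ratio $\rho(\I)/\rho(\E)$ therefore grows linearly with $n$.

(2) For $m=3$, the count in Proposition \ref{prop2}(ii) is $n2^{n-1}=D$. Thus, in every dimension, some symmetric third-order tensor has $D$ distinct H-eigenvalues.
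\end{remark}

\section{Applications}\label{Sec4}

We apply the construction \eqref{e3} first to the fractional program \eqref{e1}, and then to singular hypersurfaces. Table \ref{table1} evaluates the formulas of Section \ref{Sec3}. The formats $(m,n)=(4,3)$ and $(6,4)$ are those of the eigenvalue experiments in \cite{CZC2025}.

\begin{table}[ht]
\centering
\caption{Largest numbers of nondegenerate real eigenpairs.}\label{table1}
\smallskip
\begin{tabular}{cccc}
\toprule
$(m,n)$ & $\B=\E$ & $\B=\I$ (bounds) & all positive definite $\B$\\
\midrule
$(4,2)$ & 4 & 4 & 6\\
$(4,3)$ & 13 & 15 to 21 & 27\\
$(4,4)$ & 40 & 54 to 96 & 108\\
$(6,3)$ & 31 & 35 to 61 & 75\\
$(6,4)$ & 156 & 200 to 468 & 500\\
$(4,10)$ & 29524 & 78732 to 196740 & 196830\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Application to the Fractional Program and Its Dinkelbach Subproblems}

We call a KKT point of \eqref{e1} or \eqref{e2} nondegenerate if it is a nondegenerate critical point of the objective restricted to $S$.

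\begin{corollary}\label{cor1}
Let $m\ge4$ be even and $n\ge2$. Over all definite pencils, the largest number of nondegenerate KKT points is $2D$ for \eqref{e1}, and it is $2Z$ for \eqref{e2} with any given $\theta$. There is a definite pencil for which \eqref{e1} has exactly $2D$ KKT points, of which exactly
\[
2\big[(m/2)^n-(m/2-1)^n\big]
\]
are local minimizers and exactly two are global minimizers.
\end{corollary}
\begin{proof}
The function $\varphi$ is homogeneous of degree zero, so the KKT points of \eqref{e1} are the real unit eigenvectors of $(\A,\B)$. Those of \eqref{e2} are the real unit eigenvectors of $(\A-\theta\B,\E)$. Each real eigenpair gives two antipodal points of $S$. The first statement now follows from Theorem \ref{thm3}.

For the second, take $b_j=1$ and $\lambda_1<\dots<\lambda_n$ in \eqref{e3}. The polynomial $p$ has $m/2$ local minimizers and $m/2-1$ local maximizers. A critical point of \eqref{e4} is a local minimizer exactly when $y_j$ is a local minimizer of $p$ for all $j>i$ and a local maximizer for all $j<i$. The signatures of the Hessians are unchanged for small $\epsilon$. Hence the number of local minimizers on $\R\PP^{n-1}$ is
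\[
\sum_{i=1}^n(m/2)^{n-i}(m/2-1)^{i-1}=(m/2)^n-(m/2-1)^n .
\]
After the perturbation of Lemma \ref{lem2}(ii), exactly one of them is global.
\end{proof}

\begin{remark}
(1) Let $\bar\x$ be one of these local minimizers, and let $\theta=\varphi(\bar\x)$. Since $f-\theta g=g(\varphi-\theta)$, the point $\bar\x$ is a strict local minimizer of \eqref{e2} with value zero. If a local inner solver returns $\bar\x$, the stopping test of the Dinkelbach-type method is met, whether or not $\bar\x$ is global.

(2) On the open set of inputs given by Theorem \ref{thm1}, a method that finds the real eigenvalues one at a time, as in \cite{Cui2014}, needs $D$ stages. On the same inputs, a method that computes all complex eigenpairs, as in \cite{CHZ2016}, discards none of them.
\end{remark}

\subsection{Singular Hypersurfaces through Real Points}

Let $M=\binom{n+m-1}{m}$. The hypersurfaces of degree $m$ through $M-2$ generic points of $\PP^{n-1}$ form a pencil with $D$ singular members. The next theorem shows that, for suitable real points, all these members are real. For surfaces, it replaces the count $\frac32m^3+O(m^2)$ of \cite{MMS2018} by the optimal value $4(m-1)^3$.

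\begin{theorem}\label{thm5}
Let $m\ge3$ and $n\ge4$. There is a nonempty open set of configurations of $M-2$ points in $\R\PP^{n-1}$ with the following property. Exactly $n(m-1)^{n-1}$ singular complex hypersurfaces of degree $m$ pass through the points. Each of them is real, and its only singularity is one real ordinary double point.
\end{theorem}
\begin{proof}
In \eqref{e3}, choose $b_j=\prod_{k\ne j}(\lambda_j-\lambda_k)^{-1}$. Lagrange interpolation gives
\[
\sum_jb_j=\sum_j\lambda_jb_j=0 .
\]
At $\epsilon=0$, the forms $f$ and $g$ therefore vanish at $(1,\dots,1)$, and their gradients there are linearly independent. By the implicit function theorem, every nearby pair of real forms has a common real zero near this point. Using Proposition \ref{prop1} and Lemma \ref{lem2}(ii), we choose such a pair with $D$ nondegenerate real eigenpairs and distinct eigenvalues.

Let $Y=\{f=g=0\}\subset\PP^{n-1}$. By Lemma \ref{lem1}, the gradients of $f$ and $g$ are linearly dependent only at the $D$ eigenvectors, where $g\ne0$. Hence $Y$ is a smooth complete intersection of dimension $n-3\ge1$. Such a variety is irreducible, and its homogeneous ideal is generated by its defining forms \cite[Exercises II.8.4 and III.5.5]{Hartshorne1977}. Since $Y$ has a smooth real point, its real points are Zariski dense in it.

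It follows that the forms of degree $m$ vanishing at all real points of $Y$ are exactly the linear combinations of $f$ and $g$. The evaluation functionals at these points thus span a space of dimension $M-2$. Choose $M-2$ of the points whose functionals form a basis. The hypersurfaces through them are exactly the members of our pencil.

When the points move slightly in $\R\PP^{n-1}$, the conditions remain independent and the pencil moves continuously. By Lemma \ref{lem2}(i), it keeps $D$ nondegenerate real eigenpairs with distinct eigenvalues. By Lemma \ref{lem1}, these account for all the singular points of all its members. Finally, at an eigenpair $(\lambda,[\x])$, the Hessian of $f-\lambda g$ in an affine chart equals $g(\x)$ times the Hessian of $\varphi$. So the singularity is an ordinary double point.
\end{proof}

\section{Conclusions}\label{Sec5}

For every even order $m\ge4$ and every dimension $n\geq2$, we constructed definite tensor pencils with only real eigenvalues and found all the real counts that occur on open sets. We also found the smallest and largest values of $\rho(\B)$ over the positive definite cone. The identity tensor is a limit of tensors with $\rho=D$, but a trace identity keeps $\rho(\I)$ below $D$. For fixed $m$, the number $\rho(\I)$ still has the same order of growth in $n$ as $D$.

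Three questions remain open. First, is $\rho(\I)=(m+n-2)(m-1)^{n-2}$ for all even $m\ge4$? We proved this only for $n=2$; for ternary quartics our bounds are $15$ and $21$. Second, can $\rho(\B)=D$ hold for an even $m\ge4$ and a positive definite $\B$ whose form $\B\x^m$ is convex? Third, what is the largest number of nondegenerate local minimizers of \eqref{e1}? Corollary \ref{cor1} counts them for our construction, but we do not claim that this count is maximal.

\end{document}
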